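# A short proof of the minimax rate for the Hurst parameter in a fractional stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let

$$\mathrm dY_t=\sigma_t\,\mathrm dB_t,\qquad \sigma_t=\Phi\Big(\int_0^t a(t,u)\,\mathrm dW^H_u+f(t)\xi_0\Big),$$

where $W^H$ is a fractional Brownian motion with index $H\in(1/2,1)$, independent of the Brownian motion $B$. The process $Y$ is sampled at frequency $n$ on a fixed interval. We give a short, self-contained proof of Rosenbaum's theorem that the minimax rate for estimating $H$ is $n^{-1/(4H+2)}$. The upper bound is proved for Rosenbaum's own estimator, under smoothness, growth and non-degeneracy conditions implied by his, and follows from one first-moment inequality. The lower bound holds when $\xi_0$ is deterministic, $\Phi$ is smooth and has no zero, and the scale of $a$ is unknown. It uses a trigonometric series that diagonalizes all these fractional Brownian motions at once, in place of the coupling theorem of Gloter and Hoffmann.

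*MSC:* 60G22; 62C20; 62M09

*Keywords:* Stochastic volatility; High frequency data; Fractional Brownian motion; Minimax rate; Young's inequality; Trigonometric series

## 1. Introduction

### 1.1. Volatility persistence and its estimation

Comte and Renault [5] modelled the persistence of volatility by driving it with a fractional Brownian motion of index $H>1/2$. Since only prices are observed, $H$ must be recovered from a noisy proxy of the volatility. For a fractional Brownian motion observed with additive noise, Gloter and Hoffmann [7] found the minimax rate $n^{-1/(4H+2)}$. Rosenbaum [13] obtained the same rate for stochastic volatility with an unknown link function. Chong, Hoffmann, Liu, Rosenbaum and Szymanski later reached it for rough volatility, with a minimax theory for the exponential link [3] and central limit theorems for $H\le1/2$ [4].

The proofs are long, and the lower bounds in [3,13] both go back to a coupling construction of [7]. When the data are themselves Gaussian, spectral methods are available; see [7, Section 2.4.4], Chigansky and Kleptsyna [2], and Szymanski and Takabatake [14]. Prices with stochastic volatility are not Gaussian. Our aim is to prove both halves of the theorem of [13] by elementary means.

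### 1.2. The model

Let $B$ be a Brownian motion and $(W^H_t)_{t\in\mathbb R}$ an independent fractional Brownian motion, with $\mathbb E[(W^H_t-W^H_s)^2]=|t-s|^{2H}$ and $W_0^H=0$. Let $\xi_0$ be measurable with respect to $(W^H_t)_{t\le0}$. For $t\in[0,T]$, set

$$Y_t=y_0+\int_0^t\sigma_s\,\mathrm dB_s,\qquad \sigma_t=\Phi(Z_t),\qquad Z_t=\int_0^ta(t,u)\,\mathrm dW^H_u+f(t)\xi_0. \tag{1}$$

The last integral is a Riemann–Stieltjes integral, so that

$$Z_t=a(t,t)W^H_t-\int_0^t\partial_2a(t,u)W^H_u\,\mathrm du+f(t)\xi_0. \tag{2}$$

The functions $\Phi$, $a$ and $f$ are unknown. We write $G=\Phi^2$, and $H$ ranges over a compact set $\mathcal H\subset(1/2,1)$.

**Assumption A.**

(i) The function $a$ is twice differentiable in its first variable and continuously differentiable in its second. The derivatives $\partial_1a$, $\partial_1^2a$ and $\partial_2a$ are bounded on $[0,T]^2$.

(ii) The function $f$ is twice continuously differentiable on $[0,T]$.

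(iii) For every $p>0$, $\sup_{H\in\mathcal H}\mathbb E[e^{p|\xi_0|}]<\infty$.

(iv) On some interval $\mathcal I\subset[0,T]$ of positive length, $|a(t,t)|$ is bounded away from zero.

**Assumption B.** The function $\Phi$ is continuous and $G$ is twice differentiable, with $|G''(x)|\le c_0e^{c_0|x|}$ for some $c_0>0$. Moreover, $G'(x)\neq0$ for $x\ne0$.

### 1.3. Statistical setting and results

As in [13], we take $T\ge3$ and $n=2^N$, and the data are the $Y_{i/n}$ with $0\le i\le nT$. Let $\mathbb P_{H,\theta}$ refer to model (1) with $a$ replaced by $\theta a$, and put

$$v_n(H)=n^{-1/(4H+2)}.$$

**Theorem 1.** *Under Assumptions A and B, the estimator $\widehat H_n$ of [13], recalled in Section 2.2, satisfies*

$$\lim_{M\to\infty}\ \sup_n\ \sup_{H\in\mathcal H,\ \theta\in[1/2,2]}\mathbb P_{H,\theta}\big[|\widehat H_n-H|\ge Mv_n(H)\big]=0.$$

The lower bound needs a different condition on $\Phi$ and $\xi_0$.

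**Assumption C.** The variable $\xi_0$ is a fixed constant. The function $\Phi$ is continuously differentiable and has no zero.

**Theorem 2.** *Suppose that Assumptions A and C hold and that $\mathcal H$ has non-empty interior. Let $\Theta$ be any neighborhood of $1$. For every $\alpha<1/2$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_F\ \sup_{H\in\mathcal H,\ \theta\in\Theta}\mathbb P_{H,\theta}\big[|F-H|\ge c\,v_n(H)\big]\ge\alpha,$$

*where $F$ ranges over all estimators.*

### 1.4. Discussion

• *The assumptions.* Those of [13] imply ours. Here we read $\mathcal C^2$ in [13] as twice continuously differentiable, and its moment bound on $\xi_0$ as uniform in $H$. Our Assumption B also admits the link $\Phi=\exp$ of [5], which the printed assumption excludes.

One change is necessary. In [13], Assumption B(ii) requires $|G'|\ge c_2>0$ outside $[-1,1]$, while Assumption C requires $G$ to be bounded, and no function satisfies both. Our Theorem 2 does not use Assumption B, and our three assumptions hold together for $\Phi=\exp$ and for $\Phi=(2+\tanh)^{1/2}$.

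• *The nuisance parameters.* In [13], the supremum in the lower bound is written over $H$ alone, the functions $\Phi$, $a$, $f$ being declared unknown. Theorem 2 makes explicit how much must be unknown: one scale factor, arbitrarily close to $1$. This factor also varies in the result of [7] on which [13] relies. It cannot be removed, as Appendix A.1 shows.

• *The upper bound.* The estimator and its selection rule come from [7,13], and so does the idea of linearizing $G$. We use only first moments of the errors and pointwise moments of $Z$, so no entropy or concentration bound is needed.

The main difficulty is a weighted quadratic variation whose weights depend on the path. In [13] it is treated by expanding the weights in a wavelet basis. We use Lemma 2 below, a moment form of Young's inequality [15] that amounts to using the Haar basis. For related treatments of weighted sums, see Corcuera, Nualart and Podolskij [6] and Liu and Tindel [9]. Conditioning on the volatility leaves three error terms where [13] has ten, and a single sum controls the random choice of level.

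• *The lower bound.* The two hypotheses, and the idea of treating low and high frequencies differently, are those of [7]. The series we use is due to Iglói [8] and Ndaoud [10, Theorem 7]; see also Picard [12, Section 6]. We reprove it with the uniformity we need. Our contribution is to use it for this problem. Its basis functions do not depend on $H$, so changing $H$ only changes the variances of independent coefficients. The coupling theorem of [7] is then replaced by two applications of one inequality for Gaussian variances.

### 1.5. Organization of the paper

Section 2 recalls the estimator, and Section 3 states four propositions. The first three are proved in Sections 4–6 and give Theorem 1 in Section 7. Section 8 proves the fourth and Theorem 2, and can be read independently of Sections 4–7. The Appendix contains two complements.

## 2. Estimation strategy

### 2.1. Preliminaries

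Let $I_i=[i/n,(i+1)/n]$. For the intervals $I_i$ contained in $[0,T]$, put

$$z_i=n(Y_{(i+1)/n}-Y_{i/n})^2,\qquad s_i=n\int_{I_i}\sigma_t^2\,\mathrm dt.$$

Conditionally on $W^H$, the increments of $Y$ are independent centered Gaussian variables with variances $s_i/n$. In particular, the $z_i$ are conditionally independent, with mean $s_i$ and variance $2s_i^2$.

Fix an integer $S\le T$ and a bounded measurable function $\psi$ that vanishes outside $[0,S]$ and satisfies

$$\int\psi(u)\,\mathrm du=\int u\psi(u)\,\mathrm du=0,\qquad\int\psi(u)^2\,\mathrm du>0.$$

One may take the wavelet of [13], or simply the step function with values $1,-2,1$ on $[0,3]$. With $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$, the energy at level $j\ge0$ is

$$Q_j=\sum_kd_{jk}^2,\qquad d_{jk}=\int\psi_{jk}(t)\sigma_t^2\,\mathrm dt.$$

Sums over $k$ run over the integers $k\ge0$ with $(k+S)2^{-j}\le T$.

### 2.2. Construction of the estimator

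Let $q=\lfloor\sqrt n\rfloor$ and $\widehat s_i=q^{-1}\sum_{l=i}^{i+q}z_l$. Near $T$, the window of summation is shifted to the left so that it stays in the sample. Put

$$w_{jki}=\int_{I_i}\psi_{jk}(t)\,\mathrm dt,\qquad \widehat Q_j=\sum_k\Big\{\Big(\sum_iw_{jki}z_i\Big)^2-2\sum_iw_{jki}^2\,\widehat s_i^{\,2}\Big\}.$$

With $J_n=\lfloor N/2\rfloor$ and $\tau_j=2^j/n$, define

$$J=\max\{1\le j\le J_n:\ \widehat Q_j\ge\tau_j\},\qquad \widehat H_n=-\frac12\log_2\frac{\widehat Q_{J+1}}{\widehat Q_J}.$$

So that $\widehat H_n$ is always defined, we project the ratio on $[1/4,1/2]$, and we set $\widehat H_n=1/2$ if no level qualifies. Section 7 shows that, with probability tending to one, neither convention is used.

## 3. The main steps

### 3.1. Upper bound

Here and in Sections 4–7, Assumptions A and B are in force. The letter $C$ denotes constants that do not depend on $n$, $j$, $k$, time or $H\in\mathcal H$. They depend on $a$ only through the bounds in Assumption A, so we may take $\theta=1$. Let

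$$g_t=a(t,t)G'(Z_t),\qquad \kappa(H)=-\frac12\iint\psi(u)\psi(v)|u-v|^{2H}\,\mathrm du\,\mathrm dv,\qquad L=\kappa(H)\int_0^Tg_t^2\,\mathrm dt.$$

**Proposition 1** (*Scaling of the energy*). *For $j\ge0$, $\ \mathbb E|2^{2jH}Q_j-L|\le C2^{-j/2}$.*

**Proposition 2** (*Non-degeneracy*). *As $r\downarrow0$, $\ \sup_{H\in\mathcal H}\mathbb P[L<r]\to0$.*

**Proposition 3** (*Estimation error*). *For $n\ge4$ and $0\le j\le J_n+1$,*

$$\mathbb E|\widehat Q_j-Q_j|\le C2^{-j/2}(2^{-2jH}+\tau_j).$$

Propositions 1 and 3 combine into the inequality from which Theorem 1 follows: for the same $n$ and $j$,

$$\mathbb E|\widehat Q_j-L2^{-2jH}|\le C2^{-j/2}(2^{-2jH}+\tau_j). \tag{3}$$

### 3.2. Lower bound

Let $P^n_{H,\theta}$ be the law of the data, and let $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$. For $H_0\in(1/2,1)$ and $c\in(0,1]$, put

$$K=n^{1/(2H_0+1)},\qquad \varepsilon=cK^{-1/2}=c\,v_n(H_0),\qquad H_1=H_0+\varepsilon,\qquad\theta_1=K^{\varepsilon}. \tag{4}$$

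**Proposition 4** (*Two close hypotheses*). *Under Assumptions A and C,*

$$\lim_{c\to0}\ \limsup_{n\to\infty}\ \|P^n_{H_0,1}-P^n_{H_1,\theta_1}\|_{TV}=0.$$

## 4. Proof of Proposition 1

### 4.1. Notation

We write $W=W^H$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$. The notation $X=O(x)$ means that $\|X\|_p\le C_px$ for every $p\ge1$. By the inequalities of Hölder and Minkowski, such bounds can be multiplied, summed and integrated.

For bounded measurable $\varphi$ on $[0,T]$, the Wiener integral $\int\varphi\,\mathrm dW$ is centered Gaussian with variance

$$H(2H-1)\iint\varphi(u)\varphi(v)|u-v|^{2H-2}\,\mathrm du\,\mathrm dv.$$

It agrees with the Riemann–Stieltjes integral for continuously differentiable integrands; see [11]. Since the kernel is positive,

$$\int_t^{t+h}\varphi\,\mathrm dW=O\big(h^H\sup|\varphi|\big). \tag{5}$$

### 4.2. Technical lemmas

**Lemma 1** (*Local expansion*). *There are random variables $b_t=O(1)$ such that, for $0\le t\le t+h\le T$,*

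$$Z_{t+h}-Z_t=a(t,t)(W_{t+h}-W_t)+hb_t+O(h^{3/2}), \tag{6}$$

$$\sigma^2_{t+h}-\sigma_t^2=g_t(W_{t+h}-W_t)+hG'(Z_t)b_t+O(h^{H+1/2}). \tag{7}$$

*Moreover, $e^{|Z_t|}$, $\sigma_t^2$ and $g_t$ are $O(1)$, while $\sigma^2_{t+h}-\sigma^2_t$ and $g_{t+h}-g_t$ are $O(h^H)$.*

**Proof.** Take $b_t=\int_0^t\partial_1a(t,u)\,\mathrm dW_u+f'(t)\xi_0$. The remainder in (6) equals

$$\begin{aligned}&\int_t^{t+h}[a(t+h,u)-a(t,t)]\,\mathrm dW_u+\int_0^t[a(t+h,u)-a(t,u)-h\partial_1a(t,u)]\,\mathrm dW_u\\&\qquad+[f(t+h)-f(t)-hf'(t)]\xi_0.\end{aligned}$$

By (5), it is $O(h^{1+H})+O(h^2)$. This proves (6), and shows that $Z_{t+h}-Z_t=O(h^H)$.

The variable $Z_t$ is the sum of $f(t)\xi_0$ and a centered Gaussian variable of bounded variance, so $e^{|Z_t|}=O(1)$. By Assumption B, $G(Z_t)$, $G'(Z_t)$ and the supremum of $|G''|$ between $Z_t$ and $Z_{t+h}$ are therefore $O(1)$. Taylor's formula gives

$$G(Z_{t+h})-G(Z_t)=G'(Z_t)(Z_{t+h}-Z_t)+O(h^{2H}),\qquad G'(Z_{t+h})-G'(Z_t)=O(h^H).$$

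The remaining claims follow, because $H+1/2\le\min(3/2,2H)$ and $t\mapsto a(t,t)$ is Lipschitz. $\square$

**Lemma 2** (*Weighted sums*). *Let $H>1/2$, and let $\gamma_k$, $X_k$, $0\le k<m$, be random variables with arbitrary dependence. Suppose that*

$$\|\gamma_0\|_2\le1,\qquad\|\gamma_k-\gamma_l\|_2\le(|k-l|/m)^H,\qquad\Big\|\sum_{k\in\Lambda}X_k\Big\|_2\le|\Lambda|^{1/2}$$

*for all $k,l$ and every set $\Lambda$ of consecutive indices. Then*

$$\mathbb E\Big|\sum_k\gamma_kX_k\Big|\le\Big(1+\frac2{1-2^{1/2-H}}\Big)\sqrt m.$$

**Proof.** Let $k_p=2^p\lfloor2^{-p}k\rfloor$ and $\Sigma_p=\sum_k\gamma_{k_p}X_k$. Then $\Sigma_0$ is the sum to be bounded. As soon as $2^p\ge m$, we have $\Sigma_p=\gamma_0\sum_kX_k$, so that $\mathbb E|\Sigma_p|\le\sqrt m$.

Suppose $2^p<m$. The difference $\gamma_{k_p}-\gamma_{k_{p+1}}$ has $L^2$ norm at most $(2^p/m)^H$. It is constant in $k$ on each of at most $2m2^{-p}$ blocks of length at most $2^p$. The Cauchy–Schwarz inequality on each block gives

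$$\mathbb E|\Sigma_p-\Sigma_{p+1}|\le2m2^{-p}\,(2^p/m)^H\,2^{p/2}=2\sqrt m\,(2^p/m)^{H-1/2}.$$

Sum this geometric series. $\square$

### 4.3. Completion of the proof

Let $\delta=2^{-j}$, and let $m$ be the number of indices $k$, so that $T-S\delta\le m\delta\le T$. Insert (7), with $t=k\delta$ and $h=u\delta$, in $d_{jk}=\delta^{1/2}\int\psi(u)\sigma^2_{(k+u)\delta}\,\mathrm du$. The vanishing moments of $\psi$ remove the constant and linear terms, and leave

$$d_{jk}=\delta^{H+1/2}\big(g_{k\delta}\beta_k+O(\delta^{1/2})\big),\qquad\beta_k=\delta^{-H}\int\psi(u)W_{(k+u)\delta}\,\mathrm du. \tag{8}$$

The sequence $(\beta_k)$ is centered Gaussian, with $\mathbb E[\beta_k\beta_l]=\rho(k-l)$, where

$$\rho(k)=-\frac12\iint\psi(u)\psi(v)|k+u-v|^{2H}\,\mathrm du\,\mathrm dv,\qquad\rho(0)=\kappa(H).$$

Polynomials in $u-v$ of degree at most three integrate to zero against $\psi(u)\psi(v)$. Taylor's formula, applied for $|k|\ge2S$, thus yields $|\rho(k)|\le C(1+|k|)^{2H-4}$. Hence, for every set $\Lambda$ of indices,

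$$\Big\|\sum_{k\in\Lambda}(\beta_k^2-\kappa(H))\Big\|_2^2=2\sum_{k,l\in\Lambda}\rho(k-l)^2\le C|\Lambda|.$$

By (8),

$$\delta^{-2H}Q_j=\kappa(H)\,\delta\sum_kg_{k\delta}^2+\delta\sum_kg_{k\delta}^2\big(\beta_k^2-\kappa(H)\big)+O(\delta^{1/2}).$$

Lemma 1 gives $g_{t+h}^2-g_t^2=O(h^H)$. The first term is therefore a Riemann sum equal to $L+O(\delta^H)$. For the second, Lemma 2 applies to $\gamma_k=g^2_{k\delta}/C$ and $X_k=(\beta_k^2-\kappa(H))/C$, and bounds its $L^1$ norm by $C\delta\sqrt m\le C\delta^{1/2}$. $\square$

## 5. Proof of Proposition 2

For some $c_H>0$ we have $|x|^{2H}=2c_H\int(1-\cos\lambda x)|\lambda|^{-1-2H}\,\mathrm d\lambda$. Consequently,

$$\kappa(H)=c_H\int|\widehat\psi(\lambda)|^2|\lambda|^{-1-2H}\,\mathrm d\lambda>0.$$

Being continuous, $\kappa$ is bounded away from zero on $\mathcal H$.

Let $I$ be the left half of $\mathcal I$, let $0<h<\min(1,|I|)$, and put

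$$D=\{t\in I:\ |Z_{t+h}-Z_t|>2h,\ \ |Z_t|\le1/h,\ \ |Z_{t+h}|\le1/h\}.$$

Fix $t\in I$. By (6), $Z_{t+h}-Z_t=a(t,t)h^H\eta+R$, with $\eta$ standard Gaussian and $R=O(h)$. For $x=h^{(H-1)/2}\ge1$,

$$\mathbb P[|Z_{t+h}-Z_t|\le2h]\le\mathbb P[|R|>hx]+\mathbb P\big[|a(t,t)\eta|\le3h^{1-H}x\big]\le Ch^{(1-H)/2}.$$

Since $Z_t$ and $Z_{t+h}$ are $O(1)$, we get $\mathbb P[t\notin D]\le Ch^{(1-H)/2}$. By Fubini's theorem and Markov's inequality, $|D|\ge|I|/2$ outside an event of probability at most $Ch^{(1-H)/2}$.

If $t\in D$, then $h\le|Z_s|\le1/h$ for $s=t$ or for $s=t+h$. The set of such $s\in\mathcal I$ therefore has measure at least $|D|/2$. Outside the exceptional event,

$$L\ge C^{-1}\min_{h\le|x|\le1/h}G'(x)^2.$$

The right-hand side is a positive number that does not depend on $H$. As $\max\mathcal H<1$, the exceptional probability tends to zero with $h$, uniformly on $\mathcal H$. $\square$

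## 6. Proof of Proposition 3

We drop the index $j$ and keep the notation $\delta$, $m$. Note that $\delta\ge n^{-1/2}/2\ge1/n$. Let

$$\mathcal E=\delta^Hn^{-1/2}+\delta^{-1/2}n^{-1}.$$

The first summand is the geometric mean of $\delta^{1/2}\delta^{2H}$ and $\delta^{1/2}\tau_j$, and the second equals $\delta^{1/2}\tau_j$. It is thus enough to prove that $\mathbb E|\widehat Q-Q|\le C\mathcal E$.

We use two elementary bounds. The Cauchy–Schwarz inequality gives $\sum_iw_{ki}^2\le C/n$. For deterministic $x_i$, conditional independence gives

$$\Big\|\sum_ix_i(z_i-s_i)\Big\|_4^4\le C\,\mathbb E\Big[\Big(\sum_ix_i^2s_i^2\Big)^2\Big]\le C\Big(\sum_ix_i^2\Big)^2. \tag{9}$$

Set

$$\bar d_k=\sum_iw_{ki}s_i,\qquad e_k=\sum_iw_{ki}(z_i-s_i),\qquad\zeta_k=2\bar d_ke_k+e_k^2-2\sum_iw_{ki}^2s_i^2.$$

Then

$$\widehat Q-Q=\sum_k(\bar d_k^2-d_k^2)+\sum_k\zeta_k+2\sum_k\sum_iw_{ki}^2(s_i^2-\widehat s_i^{\,2}).$$

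• *Term 1.* For $t\in I_i$ we have $s_i-\sigma_t^2=O(n^{-H})$, so $\bar d_k-d_k=O(\delta^{1/2}n^{-H})$. By (8), both $d_k$ and $\bar d_k$ are then $O(\delta^{H+1/2})$. As $m\le T/\delta$, the term is $O(\delta^Hn^{-H})$, hence $O(\mathcal E)$.

• *Term 2.* Conditionally on $W$, each $\zeta_k$ is centered. If $|k-l|\ge S$, then $\zeta_k$ and $\zeta_l$ involve disjoint sets of the $z_i$, so $\mathbb E[\zeta_k\zeta_l]=0$. By (9), $\|e_k\|_4\le Cn^{-1/2}$, whence

$$\|\zeta_k\|_2\le C(\delta^{H+1/2}n^{-1/2}+n^{-1})=C\delta^{1/2}\mathcal E.$$

It follows that $\|\sum_k\zeta_k\|_2^2\le Cm\delta\,\mathcal E^2\le C\mathcal E^2$.

• *Term 3.* With $l$ running over the window of $\widehat s_i$,

$$\widehat s_i-s_i=q^{-1}\sum_l(z_l-s_l)+q^{-1}\sum_l(s_l-s_i)+q^{-1}s_i.$$

By (9) and Lemma 1,

$$\|\widehat s_i-s_i\|_2\le C\big(q^{-1/2}+(q/n)^H+q^{-1}\big)\le Cn^{-1/4}. \tag{10}$$

So $\mathbb E|\widehat s_i^{\,2}-s_i^2|\le Cn^{-1/4}$, and the term has $L^1$ norm at most $C\delta^{-1}n^{-5/4}\le C\delta^{-1/2}n^{-1}\le C\mathcal E$. $\square$

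## 7. Proof of Theorem 1

Fix $r\in(0,1)$ and suppose $n\ge16/r$. Let $j_0$ be the largest integer such that $r2^{-2j_0H}\ge2\tau_{j_0}$. Then

$$rn/16<2^{(2H+1)j_0}\le rn/2.$$

This implies $1\le j_0\le J_n$. It also implies $2^{-2jH}\le(16/r)\tau_j$ for all $j\ge j_0$. Consider

$$U=\sum_{j=j_0}^{J_n+1}\frac{|\widehat Q_j-L2^{-2jH}|}{\tau_j}.$$

By (3), $\mathbb E[U]\le C_r2^{-j_0/2}\le C_r'v_n(H)$.

On the event $\{L\ge r,\ U\le1\}$ we have $\widehat Q_{j_0}\ge2\tau_{j_0}-\tau_{j_0}=\tau_{j_0}$. Hence $J$ exists, $J\ge j_0$, and $\widehat Q_J\ge\tau_J$. Since $\tau_{J+1}=2\tau_J$,

$$|\widehat Q_{J+1}-2^{-2H}\widehat Q_J|\le|\widehat Q_{J+1}-L2^{-2(J+1)H}|+|\widehat Q_J-L2^{-2JH}|\le2\tau_JU\le2U\widehat Q_J.$$

The ratio $\widehat Q_{J+1}/\widehat Q_J$ is therefore within $2U$ of $2^{-2H}$. The function $\frac12\log_2$ is $3$-Lipschitz on $[1/4,1/2]$, so $|\widehat H_n-H|\le6U$. This bound also holds when $U>1$, because $|\widehat H_n-H|\le1/2$ always. By Markov's inequality,

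$$\mathbb P[|\widehat H_n-H|\ge Mv_n(H)]\le\mathbb P[L<r]+6C_r'/M.$$

For $n<16/r$, the left-hand side vanishes once $M>(16/r)^{1/4}$. Let $M\to\infty$, then $r\to0$, and apply Proposition 2. $\square$

## 8. Proof of Theorem 2

### 8.1. Technical lemmas

**Lemma 3** (*Gaussian variances*). *Let $P$ and $P'$ be finite products of centered Gaussian laws, with positive variances $x_i$ and $x_i'$ respectively. Then*

$$\|P-P'\|_{TV}^2\le\sum_i\log^2(x_i'/x_i).$$

**Proof.** Let $u_i=\log(x_i'/x_i)$. The Hellinger affinity of $P$ and $P'$ is

$$A=\int\sqrt{\mathrm dP\,\mathrm dP'}=\prod_i\cosh(u_i/2)^{-1/2}\ge\exp\Big(-\sum_iu_i^2/16\Big).$$

By the Cauchy–Schwarz inequality, $\|P-P'\|^2_{TV}\le1-A^2\le\sum_iu_i^2/8$. $\square$

For $k\in\mathbb Z$, put $\langle k\rangle=\max(|k|,1)$. With $\omega=\pi/T$, let

$$\phi_k(t)=\int_0^t(\cos k\omega u+\sin k\omega u)\,\mathrm du,\qquad\text{so that}\quad\|\phi_k\|_\infty\le C/\langle k\rangle.$$

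Let $(\eta_k)_{k\in\mathbb Z}$ be independent standard Gaussian variables.

**Lemma 4** (*A common basis*). *For $H\in(1/2,1)$ there are numbers*

$$\lambda_k(H)=\langle k\rangle^{1-2H}e^{\mu_k(H)}$$

*such that $\sum_k\lambda_k(H)^{1/2}\eta_k\phi_k$ is a fractional Brownian motion of index $H$ on $[0,T]$. The functions $\mu_k$ and $\mu_k'$ are bounded on compact subsets of $(1/2,1)$, uniformly in $k$.*

**Proof.** Let $\lambda_k$ be the Fourier coefficients of $H(2H-1)|t|^{2H-2}$ on $[-T,T]$. Then $\lambda_0=HT^{2H-2}$. For $k\ge1$, a change of variable and an integration by parts give

$$\lambda_{\pm k}=\frac{H(2H-1)}T\int_0^Tt^{2H-2}\cos(k\omega t)\,\mathrm dt=\frac{H(2H-1)(2-2H)}T\,(k\omega)^{1-2H}\int_0^{k\pi}x^{2H-3}\sin x\,\mathrm dx.$$

Cut at the multiples of $\pi$, the last integral is an alternating sum of terms of strictly decreasing size. It therefore lies between its values for $k=2$ and $k=1$, which are positive and continuous in $H$. Its derivative in $H$ is bounded in absolute value by $2\int_0^\infty x^{2H-3}|\sin x\,\log x|\,\mathrm dx$, which is locally bounded on $(1/2,1)$. This proves the claims about $\mu_k$.

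Since $\sum_k\lambda_k^{1/2}\|\phi_k\|_\infty\le C\sum_k\langle k\rangle^{-H-1/2}<\infty$, the random series converges uniformly, almost surely. Grouping $k$ with $-k$, we find that its covariance at $(s,t)$ is

$$\sum_k\lambda_k\int_0^s\!\!\int_0^t\cos k\omega(u-v)\,\mathrm du\,\mathrm dv=H(2H-1)\int_0^s\!\!\int_0^t|u-v|^{2H-2}\,\mathrm du\,\mathrm dv=\mathbb E[W^H_sW^H_t].$$

The first equality holds because $|u-v|\le T$, the Fejér means of an integrable function converge to it in $L^1$, and the series on the left converges absolutely. $\square$

### 8.2. Proof of Proposition 4

Take $n$ so large that $H_1\le(1+H_0)/2$. The constants below do not depend on $n$ or $c$. Put

$$x_k=\lambda_k(H_0),\qquad x_k'=\theta_1^2\lambda_k(H_1).$$

By (4) and Lemma 4,

$$u_k:=\log(x_k'/x_k)=2\varepsilon\log(K/\langle k\rangle)+\mu_k(H_1)-\mu_k(H_0).$$

Hence $|u_k|\le C\varepsilon(1+|\log(K/\langle k\rangle)|)$, and comparison with integrals gives

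$$\sum_{|k|\le K}u_k^2\le C\varepsilon^2K=Cc^2,\qquad n\sum_{|k|>K}|k|^{-1-2H_0}u_k^2\le Cn\varepsilon^2K^{-2H_0}=Cc^2. \tag{11}$$

Since $\varepsilon\log K\le1$, the $u_k$ are also bounded above. Therefore

$$x_k'\le Cx_k,\qquad\big(\sqrt{x_k'}-\sqrt{x_k}\big)^2\le Cx_ku_k^2. \tag{12}$$

With the same $\eta_k$, define three random paths:

$$X^0=\sum_k\sqrt{x_k}\,\eta_k\phi_k,\qquad X^1=\sum_k\sqrt{x_k'}\,\eta_k\phi_k,\qquad X^*=\sum_{|k|\le K}\sqrt{x_k'}\,\eta_k\phi_k+\sum_{|k|>K}\sqrt{x_k}\,\eta_k\phi_k.$$

By (12) and Lemma 4, each has expected supremum norm at most $C$.

For a continuous path $y$, let $Z[y]$ be the right-hand side of (2) with $y$ in place of $W^H$. Let $P_y$ be the law of the data when the volatility is $\Phi(Z[y])$. Multiplying $a$ by $\theta_1$ is the same as multiplying $W^H$ by $\theta_1$, and $\xi_0$ is constant. So the two laws to be compared are the mixtures $\mathbb E[P_{X^0}]$ and $\mathbb E[P_{X^1}]$. We pass from one to the other through $\mathbb E[P_{X^*}]$.

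• *Low frequencies.* The coefficient sequences of $X^0$ and $X^*$ have independent coordinates, whose laws differ only for $|k|\le K$. Passing from the coefficients to the data cannot increase total variation. By Lemma 3 and (11),

$$\|\mathbb E[P_{X^0}]-\mathbb E[P_{X^*}]\|_{TV}\le Cc.$$

• *High frequencies.* With norms taken on $[0,T]$, formula (2) gives

$$\|Z[y]\|_\infty\le C(1+\|y\|_\infty),\qquad\|Z[y]-Z[y']\|_{L^2}\le C\|y-y'\|_{L^2}.$$

Suppose $\|y\|_\infty\le R$ and $\|y'\|_\infty\le R$. Under $P_y$, the increments of the data are independent centered Gaussian variables with variances $s_i[y]/n$, where $s_i[y]=n\int_{I_i}G(Z[y]_t)\,\mathrm dt$. By Assumption C, $G$ is Lipschitz and bounded away from zero on compact sets. Thus

$$\log^2\frac{s_i[y']}{s_i[y]}\le C_R\,n\int_{I_i}\big(Z[y]_t-Z[y']_t\big)^2\,\mathrm dt,$$

and Lemma 3 yields $\|P_y-P_{y'}\|_{TV}^2\le C_R\,n\|y-y'\|^2_{L^2}$. On the other hand, by (11) and (12),

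$$n\,\mathbb E\|X^*-X^1\|_{L^2}^2=n\sum_{|k|>K}\big(\sqrt{x_k'}-\sqrt{x_k}\big)^2\|\phi_k\|_{L^2}^2\le Cc^2.$$

The probability that $\|X^*\|_\infty$ or $\|X^1\|_\infty$ exceeds $R$ is at most $C/R$. It follows that

$$\|\mathbb E[P_{X^*}]-\mathbb E[P_{X^1}]\|_{TV}\le\mathbb E\|P_{X^*}-P_{X^1}\|_{TV}\le C/R+C_R'\,c.$$

Add the two bounds, then let $c\to0$ and $R\to\infty$, in this order. $\square$

### 8.3. Completion of the proof

Take $H_0$ in the interior of $\mathcal H$. By Proposition 4, we can choose $c$ such that the total variation distance is at most $1-2\alpha$ for large $n$. Since $\varepsilon\log n\to0$, we have $(H_1,\theta_1)\to(H_0,1)$ and $v_n(H_1)/v_n(H_0)\to1$.

For large $n$, both hypotheses therefore lie in $\mathcal H\times\Theta$. Moreover, as $H_1-H_0=c\,v_n(H_0)$, the events

$$A_i=\{|F-H_i|\ge\tfrac c3v_n(H_i)\},\qquad i=0,1,$$

cover the sample space, whatever the estimator $F$. Hence

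$$P^n_{H_0,1}(A_0)+P^n_{H_1,\theta_1}(A_1)\ge1-\|P^n_{H_0,1}-P^n_{H_1,\theta_1}\|_{TV}\ge2\alpha.$$

This proves Theorem 2 with the constant $c/3$. $\square$

## Appendix

Neither complement is used in the proofs above.

### A.1. The scale must be unknown

Take $a=1$, $f=0$, $\xi_0=0$ and $G=2+\tanh$, and suppose that all of this is known, with $\theta=1$. Assumptions A–C hold, and so does Assumption C of [13]. Here $g_t^2=\Gamma(\sigma_t^2)$, where $\Gamma(x)=\max(0,1-(x-2)^2)^2$ is bounded and Lipschitz. Set

$$\widehat L=\frac{\kappa(\widehat H_n)}n\sum_i\Gamma(\widehat s_i),\qquad\widetilde H_n=\frac1{2J}\log_2\frac{\widehat L}{\widehat Q_J},$$

with $\widetilde H_n=1/2$ when this is undefined.

The function $\kappa$ is Lipschitz on $[1/2,1]$, and $n^{-1/4}\le v_n(H)$. So (10), Lemma 1 and Theorem 1 give $\widehat L-L=O_{\mathbb P}(v_n(H))$. On the event $\{L\ge r,\ U\le1\}$ of Section 7, we have $|L2^{-2JH}/\widehat Q_J-1|\le U$ and $J\ge j_0$, where $j_0$ is of order $\log n$. Therefore

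$$\widetilde H_n-H=O_{\mathbb P}\big(v_n(H)/\log n\big)$$

uniformly on $\mathcal H$. In this example, $v_n(H)$ is not a lower rate of convergence when $\Theta=\{1\}$.

### A.2. Other Gaussian drivers

The proof of Theorem 1 also applies to the more general setting of [13, Theorem 3], in the following form. Let Assumption B hold, and let $Z$ be a measurable process, independent of $B$, with $e^{|Z_t|}=O(1)$. Suppose that (6) holds with $b_t=O(1)$ and with a Lipschitz coefficient $a(t,t)$ satisfying A(iv). Suppose that $W$ in (6) is centered Gaussian, with

$$\mathbb E[(W_{t+h}-W_t)^2]=V(h)=h^{2H}\big(1+h^{1/2}\ell(h)\big),\qquad\ell\in\mathcal C^4([0,T]).$$

All bounds are assumed uniform in $H\in\mathcal H$.

Two places change. In Section 4.3, the function $|x|^{2H}$ in the definition of $\rho$ becomes $\delta^{-2H}V(\delta|x|)$. Its fourth derivative is still bounded by $C|x|^{2H-4}$, and $\rho(0)=\kappa(H)+O(\delta^{1/2})$, so one centers $\beta_k^2$ at $\rho(0)$. In Section 5, one uses $V(h)\ge h^{2H}/2$ for small $h$.
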